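# THE LEAST DISAGREE METRIC OF DEEP NETWORKS: SHARP WORST-CASE DEPENDENCE ON WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An active learner can score a sample by its *least disagree metric* (LDM), the smallest fraction of all predictions that must change if the prediction on that sample is to change. This paper determines how the largest possible LDM depends on width when the hypothesis space is an entire fully connected network with $d\ge2$ inputs and unconstrained weights. For ReLU networks of any depth with $m$ first-layer neurons, the LDM is at most $66(d+3)m^{-1/d}$ for every network, every sample and every atomless distribution. The main result is a matching lower bound. For every fixed choice of the later widths and the number of classes, and all sufficiently large $m$, there are a network and a distribution with a density for which the LDM has order $m^{-1/d}$ on half of the data. For binary networks with one hidden layer and $m\ge20$, both bounds hold with absolute constants. In contrast, for every binary tanh architecture with hidden widths at least three, a suitable network and distribution have LDM at least $1/5$ on half of the data.

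## 1 INTRODUCTION

Uncertainty-based active learning requests labels for the samples about which the current predictor is least sure. *Least Disagree Metric-based Active Learning* (Anonymous; see also Cho et al., 2024) measures this uncertainty by the LDM and proves that a finite-sample estimator of it is consistent under a covering assumption. The definition and the consistency theorem allow general hypothesis spaces. However, the true LDM is worked out there only for linear classifiers in the plane, and the experiments perturb only the last layer of each network.

An apparent improvement is to let all weights vary, and so to approach the LDM of the deep network itself. This paper asks how large that ideal target can be. A wide network might alter any one prediction almost for free by growing a narrow spike. A spike needs neurons, though, and the given network may have none to spare. A lower bound must exclude every competing network, including those whose weights are enormous and unrelated to the original ones.

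The contributions, all for input dimension $d\ge2$, are the following.

1. Under atomless distributions, the LDM of every ReLU network with first-layer width $m$ is $O(d\,m^{-1/d})$. No norm or margin assumption is made.
2. The rate $m^{-1/d}$ is attained as $m\to\infty$ for every fixed depth, list of later widths and number of classes. For binary networks with one hidden layer and $m\ge20$, the worst case is determined up to an absolute constant.
3. No such decay holds for binary tanh networks with hidden widths at least three, whatever their size.

## 2 LDM OF A NETWORK

This section fixes the setting and states the upper bound.

### 2.1 DEFINITIONS

Let $\mu$ be a distribution on $\mathbb R^d$ with $d\ge2$, and let $\mathcal H$ be a space of classifiers with $C\ge2$ classes. Write $\rho(h,h')=\mu\{x:h(x)\ne h'(x)\}$.

**Definition 1** (Anonymous). The **LDM** of $x_0$ for $\hat h\in\mathcal H$ is
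$$L(\hat h,x_0):=\inf\{\rho(h,\hat h): h\in\mathcal H,\ h(x_0)\neq\hat h(x_0)\}.$$

**Definition 2.** The **worst-case median LDM** $\Lambda(\mathcal H)$ is the supremum of all $\lambda$ for which some atomless $\mu$ and some $\hat h\in\mathcal H$ have $L(\hat h,\cdot)\ge\lambda$ on a set of mass at least $1/2$.

All networks are fully connected, with arbitrary real weights and biases. A network computes scores $f_1,\dots,f_C$ and predicts the smallest index with the top score. Subtracting the last score changes no prediction, so we take $f_C=0$.

Write a ReLU network as $h=F\circ\Phi$, where
$$\Phi(x)=c+\sum_{i=1}^m A_i\,(\ell_i(x))_+\in\mathbb R^r. \tag{1}$$
Here the $\ell_i$ are affine functions, $c,A_i\in\mathbb R^r$, and $(u)_+=\max\{u,0\}$. The number $r$ is the width of the second hidden layer, or $C-1$ if there is only one hidden layer. The rest of the network, $F$, is its *head*.

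Fix $d$, $C$, the depth and all hidden widths after the first. Let $\mathcal H_m$ be the resulting space of classifiers, with all weights free, including those of the head.

### 2.2 UPPER BOUND

The following theorem is proved in Appendix A.

**Theorem 1.** *For every distribution $\mu$, every $\hat h\in\mathcal H_m$ and every $x_0\in\mathbb R^d$,*
$$\mu\{x_0\}\le L(\hat h,x_0)\le\mu\{x_0\}+66(d+3)\,m^{-1/d}.$$
*If $r=1$, the factor $66(d+3)$ can be replaced by $198$.*

Among $m$ halfspaces, several must nearly coincide on the data. Merging the corresponding neurons frees three of them, and these build a spike at $x_0$.

## 3 NETWORKS WITH LARGE LDM

The argument for Theorem 1 makes no use of the freedom in the later layers. This section shows that this freedom cannot improve the rate, and that the choice of activation matters.

### 3.1 RELU NETWORKS

**Theorem 2.** *Fix $d\ge2$, $C\ge2$, the depth and the hidden widths after the first. For all sufficiently large $m$, there are $\hat h\in\mathcal H_m$, a finite mixture $\mu$ of uniform distributions on balls, and a ball $B$ with $\mu(B)\ge1/2$, such that*
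$$L(\hat h,x)\ge\frac{m^{-1/d}}{48000\,r^2}\qquad\text{for all }x\in B.$$
*With one hidden layer and $C=2$, this holds for every $m\ge20$.*

**Corollary 3.** *For every such fixed choice, $\Lambda(\mathcal H_m)=\Theta(m^{-1/d})$ as $m\to\infty$. With one hidden layer and $C=2$,*
$$\frac{m^{-1/d}}{48000}\le\Lambda(\mathcal H_m)\le198\,m^{-1/d}\qquad(d\ge2,\ m\ge20).$$

In the last case, the worst-case LDM therefore tends to zero exactly when $(\log m)/d\to\infty$.

### 3.2 TANH NETWORKS

**Theorem 4.** *Let $\mathcal H$ be a binary tanh architecture with $d\ge2$ inputs and any positive number of hidden layers, each of width at least three. There are $\hat h\in\mathcal H$, a finite mixture $\mu$ of uniform distributions on balls, and a ball $B$ with $\mu(B)\ge1/2$, such that $L(\hat h,x)\ge1/5$ for all $x\in B$.*

### 3.3 IDEA OF THE PROOFS

Let $p$ be the largest number of points that can be moved independently while staying on one decision boundary of the architecture. No boundary then meets $p+1$ sufficiently small balls in generic position, however large the weights are.

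Place half of the data in small balls along the boundary of $\hat h$, and the other half in one further ball $B$. A competitor that nearly agrees with $\hat h$ must pass its boundary through most of the first balls. If these already use all $p$ degrees of freedom, its boundary cannot enter $B$. Appendix B turns this into a criterion on gradients.

For deep ReLU networks, the difficulty is that hidden symmetries can make $p$ smaller than the usual parameter count. Appendix C avoids computing $p$. It starts from a network that attains the maximum, and adds neurons so that each contributes all its $d+r$ degrees of freedom, even after a fraction of order $m^{-1/d}$ of the boundary points is discarded. Appendix D verifies the criterion for tanh by a transcendence argument.

## 4 CONSEQUENCES FOR LDM-BASED ACTIVE LEARNING

**Additive guarantees.** The consistency theorems of Anonymous and Cho et al. (2024) control an additive error $\varepsilon$. For $\mathcal H_m$ and atomless data, the constant estimate $0$ already achieves this error once $m\ge(66(d+3)/\varepsilon)^d$. Theorem 2 shows that the power $\varepsilon^{-d}$ cannot be lowered.

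**Spare neurons.** If three first-layer neurons of $\hat h$ have zero outgoing weights, the proof of Theorem 1 gives $L(\hat h,x)=\mu\{x\}$. For atomless data, the exact LDM then ties all samples. These statements do not apply to the last-layer LDM used in the experiments of those papers, which is an infimum over a smaller space.

**Trained networks.** The lower bounds do not require training to return the particular $\hat h$. Let $\lambda$ be the bound in Theorem 2 or 4, and label the data by $\hat h$. Any network $h'$ of the architecture with error at most $\lambda/2$ agrees with $\hat h$ on $B$. The triangle inequality then gives $L(h',x)\ge\lambda/2$ on $B$.

## 5 RELATED WORK

The closest works are Anonymous and Cho et al. (2024), which study the estimation of the LDM. Its sublevel sets are, up to endpoints, the disagreement regions of Hanneke (2014). To our knowledge, its worst-case dependence on network width has not been determined before.

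*Model editing* uses the fraction of changed predictions to measure the locality of an edit (Sinitsin et al., 2020). Theorems 2 and 4 give worst-case lower bounds on this quantity for every editor that keeps the architecture. *Neuron merging* is well established: Serra et al. (2020) eliminate linearly dependent units that are always active, and Chen et al. (2021) merge nearby neurons under square loss. Theorem 1 combines this idea with the packing bound of Haussler (1995).

*Identifiability* from real-valued outputs has been studied for tanh networks (Fefferman, 1994; Grohs & Trödler, 2026) and ReLU networks (Grillo & Montúfar, 2026). The rank used below is a decision-boundary analogue of the functional dimension of Grigsby et al. (2022). A lower bound on the LDM needs more than these results give, since only labels are constrained, a fraction of them may change, and the competing parameters may diverge. *Dimension counting* for generic tuples of inputs appears in Sontag (1997), and Lemma 7 is in that spirit.

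## 6 CONCLUSION

For $d\ge2$, the worst-case LDM of a ReLU network with fixed later widths decays as $m^{-1/d}$. That of a binary tanh network with widths at least three does not decay.

The lower bounds use specially constructed distributions, and the proof gives no estimate for the radii of their balls. For general heads, it also gives no explicit threshold on $m$, and it leaves a factor of order $dr^2$ between the two bounds. The rates for Gaussian data and for norm-constrained networks are not settled here.

## REFERENCES

Anonymous. Least disagree metric-based active learning. Manuscript under double-blind review.

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

S. Chen, A. Klivans, and R. Meka. Efficiently learning any one hidden layer ReLU network from queries. arXiv:2111.04727, 2021.

S. J. Cho, G. Kim, J. Lee, J. Shin, and C. D. Yoo. Querying easily flip-flopped samples for deep active learning. In *ICLR*, 2024.

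L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10:507–555, 1994.

J. E. Grigsby, K. Lindsey, R. Meyerhoff, and C. Wu. Functional dimension of feedforward ReLU neural networks. arXiv:2209.04036, 2022.

M. Grillo and G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

P. Grohs and M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.

S. Hanneke. Theory of disagreement-based active learning. *Foundations and Trends in Machine Learning*, 7:131–309, 2014.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69:217–232, 1995.

T. Serra, A. Kumar, and S. Ramalingam. Lossless compression of deep neural networks. arXiv:2001.00218, 2020.

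A. Sinitsin, V. Plokhotnyuk, D. Pyrkin, S. Popov, and A. Babenko. Editable neural networks. In *ICLR*, 2020.

E. D. Sontag. Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters. *Neural Computation*, 9:337–348, 1997.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 9:1051–1094, 1996.

## A PROOF OF THEOREM 1

We use the following packing bound.

**Theorem 5** (Haussler, 1995). *Let $0<\epsilon\le1$. In a class of sets of VC dimension at most $d$, any family whose pairwise symmetric differences have probability greater than $\epsilon$ has at most $e(d+1)(2e/\epsilon)^d$ members.*

The lower bound in Theorem 1 is immediate. For the upper bound, put $\epsilon=66m^{-1/d}$. We may assume that $\epsilon<1$.

We may also assume that $F$ is nonconstant. Indeed, a head can distinguish any two given classes by passing a single activation through its layers. So a constant $\hat h$ can be represented by a constant $\Phi$ and a nonconstant head.

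**Finding similar neurons.** Split the neurons into those with $\ell_i(0)>0$ and those with $\ell_i(0)\le0$. In each group, the sets $\{\ell_i>0\}$ have VC dimension at most $d$.

To see this, take $d+1$ points and a nontrivial relation $\sum_j\lambda_jx_j=0$. Choose its sign so that $\sum_j\lambda_j\le0$ for the first group and $\sum_j\lambda_j\ge0$ for the second. Every $\ell$ in the group then satisfies
$$\sum_j\lambda_j\ell(x_j)=\ell(0)\sum_j\lambda_j\le0 .$$
If $\ell(x_j)>0$ held exactly when $\lambda_j>0$, all terms on the left would be nonnegative, and hence zero. No $\lambda_j$ would be positive, so $\sum_j\lambda_j<0$ and $\ell(0)=0$. This is impossible in either group.

In general, put $k=d+4$. If $r=1$, put $k=4$ and split each group further according to whether $A_i\ge0$. The largest group has at least $m/2$ or $m/4$ members, respectively. By Theorem 5, a maximal $\epsilon$-separated family in it has at most $e(d+1)12^{-d}m$ members. For $d\ge2$,
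$$2e(d+1)(d+4)\le12^d\quad\text{and}\quad16e(d+1)\le12^d .$$
Hence some member is within $\epsilon$ of $k-1$ other neurons of the group. Outside a set $E$ of mass at most $(k-1)\epsilon$, these $k$ neurons are all active or all inactive.

**Freeing three neurons.** Off $E$, every linear relation among the chosen $\ell_i$ also holds among the $(\ell_i)_+$. We can thus keep a basis of at most $d+1$ of them and adjust their outgoing weights. If $r=1$, we instead use $\sum_iA_i(\ell_i)_+=\pm(\sum_i|A_i|\ell_i)_+$, which holds off $E$ for the four chosen neurons. Either way, some $\tilde\Phi$ with at most $m-3$ neurons equals $\Phi$ off $E$.

**Flipping the prediction.** By Fubini's theorem, some direction $u$ satisfies $\mu\{x:u\cdot(x-x_0)=0\}=\mu\{x_0\}$. Choose $w$ with $F(w)\ne\hat h(x_0)$, put $t=u\cdot(x-x_0)/\tau$, and replace $\Phi$ by
$$\tilde\Phi(x)+\big((t+1)_+-2t_++(t-1)_+\big)\big(w-\tilde\Phi(x_0)\big).$$
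This changes the prediction at $x_0$, and changes none outside $E\cup\{|t|<1\}$. Letting $\tau\downarrow0$ gives $L(\hat h,x_0)\le\mu\{x_0\}+(k-1)\epsilon$. □

## B FROM BOUNDARY GRADIENTS TO LDM

Let $\mathcal H=\{h_\theta\}$ be a ReLU or tanh architecture. Its decision regions, jointly in $(\theta,x)$, are definable in the real exponential field, which is o-minimal (Wilkie, 1996). We use these standard facts (van den Dries, 1998, Chapters 3 and 4).

- A definable subset of $\mathbb R^k$ is Lebesgue null exactly when its dimension is less than $k$. Its closure is then null too.
- The boundary of a definable subset of $\mathbb R^k$ has dimension less than $k$.
- Projections preserve definability and do not increase dimension. A definable set with base of dimension $q$ and fibers of dimension at most $q'$ has dimension at most $q+q'$.

Let $\partial h$ be the set of points at which $h$ is not locally constant, and put
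$$\Sigma_k=\{(z_1,\dots,z_k):\ z_1,\dots,z_k\in\partial h\text{ for some }h\in\mathcal H\}.$$
Let $p(\mathcal H)$ be the largest $k$ for which $\Sigma_k$ is not null, or $0$ if there is none. If a definable parameter set of dimension $q$ realizes every classifier in $\mathcal H$, then $\dim\Sigma_k\le q+k(d-1)$. Therefore
$$p(\mathcal H)\le q. \tag{2}$$

Call $z$ a *regular point* of $\theta$ if exactly two classes $a<b$ have the top score at $z$, no ReLU preactivation vanishes there, and $g=f_a-f_b$ has $\nabla_xg\ne0$ there. Its *gradient* is $G(z)=\nabla_\theta g(\theta,z)$.

**Lemma 6.** *The tuples $(\theta,z_1,\dots,z_N)$ in which every $z_j$ is a regular point of $\theta$ form a smooth manifold $M_N$. For $J\subseteq\{1,\dots,N\}$, the projection to $(z_j)_{j\in J}$ is a submersion exactly where the $G(z_j)$, $j\in J$, are linearly independent.*

*Proof.* Locally, $M_N$ is given by the equations $g_j(\theta,z_j)=0$, with $\nabla_xg_j\ne0$. Its tangent space is given by $G(z_j)\cdot\dot\theta+\nabla_xg_j\cdot\dot z_j=0$. The equations with $j\notin J$ can always be solved for $\dot z_j$. Those with $j\in J$ can be solved for $\dot\theta$, for all $(\dot z_j)_{j\in J}$, exactly when the gradients are independent. □

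Say that $\theta$ has **rank $p$ with tolerance $\epsilon\in(0,1]$** if there is a finitely supported probability measure $\pi$ on its regular points such that every set of $\pi$-mass greater than $1-\epsilon$ contains $p$ support points with independent gradients.

**Lemma 7.** *Suppose that some $\theta$ has rank $p\ge p(\mathcal H)$ with tolerance $\epsilon$. Then there are $\hat h\in\mathcal H$, a finite mixture $\mu$ of uniform distributions on balls, and a ball $B$ with $\mu(B)\ge1/2$, such that $L(\hat h,x)\ge\epsilon/4$ on $B$.*

*Proof.* Let $z_1,\dots,z_N$ be the support of $\pi$, with masses $\pi_j$. Call $J$ a *basis* if $|J|=p$ and its gradients are independent.

Near $(\theta,z_1,\dots,z_N)$, Lemma 6 shows that $(\hat\theta,\hat z,x_0)\mapsto(\hat z_J,x_0)$ is a submersion on $M_N\times\mathbb R^d$ for every basis $J$. The closure of $\Sigma_{p+1}$ is null, and submersions pull null sets back to null sets. So we can choose $(\hat\theta,\hat z,x_0)$ with $(\hat z_J,x_0)\notin\overline{\Sigma_{p+1}}$ for every basis $J$. For sufficiently small open balls $B_j$ about $\hat z_j$ and $B$ about $x_0$, it follows that
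$$\text{no }\partial h,\ h\in\mathcal H,\text{ meets both }B\text{ and all the balls }B_j\text{ of a basis.} \tag{3}$$

Put $\hat h=h_{\hat\theta}$. By regularity, each $B_j$ contains two balls on which $\hat h$ takes different constant values. Let $\mu$ give mixture weight $\pi_j/4$ to each of them, and weight $1/2$ to $B$.

Suppose that $\rho(h,\hat h)<\epsilon/4$. The indices $j$ for which $h$ is constant on $B_j$ have total $\pi$-mass less than $\epsilon$. The other indices therefore contain a basis, and $\partial h$ meets their balls because balls are connected. By (3), $h$ is constant on $B$.

The same applies to $\hat h$ itself. The two constants agree, since otherwise $\rho(h,\hat h)\ge1/2$. □

The next lemma lets us work with continuous measures in place of $\pi$.

**Lemma 8.** *Let $U\mapsto v_U$ be a linear map from a finite-dimensional space $V$ to measurable functions. Suppose that a probability measure $\nu$ satisfies $\nu(v_U\ne0)\ge\epsilon'>\epsilon$ for all $U\ne0$. Then there is a finitely supported probability measure $\pi$, avoiding any prescribed $\nu$-null set, such that the functionals $U\mapsto v_U(z)$ have rank $\dim V$ on every subset of its support with mass greater than $1-\epsilon$.*

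*Proof.* The sets $\{v_U\ne0\}$ have VC dimension at most $\dim V$. By the uniform law of large numbers, some empirical measure $\pi$ of a sample from $\nu$ avoids the null set and has $\pi(v_U\ne0)\ge\epsilon$ for all $U\ne0$. No such $v_U$ vanishes on a set of mass greater than $1-\epsilon$. □

## C PROOF OF THEOREM 2

### C.1 REGULAR POINTS ATTAIN THE MAXIMUM

**Lemma 9.** *For a ReLU architecture, $p(\mathcal H)$ is the largest number of regular points of one network that have independent gradients.*

*Proof.* If $k$ regular points have independent gradients, then $\Sigma_k$ has interior by Lemma 6.

For the converse, we first show that tuples of regular points are dense in $\Sigma_k$. Take small balls about $z_1,\dots,z_k\in\partial h_\theta$, and choose in each ball two points with different labels. Add $\delta(C-a)$ to the bias of score $a$, for a small $\delta>0$. The chosen points keep their labels and now have unique top scores. This persists under further small changes of the biases.

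Fix the weights. For each activation pattern, all preactivations and scores are affine in $x$ and the biases jointly. A nonregular boundary point satisfies a tie equation $f_a-f_b=0$, and one of two things happens.

- This equation has zero linear part in $x$. It is then a nontrivial condition on the biases.
- The point satisfies a second equation, which is another tie or a vanishing preactivation. The two equations have independent linear parts in the biases. Either they define a subspace of codimension two in $x$, or they imply a nontrivial condition on the biases.

So, for almost all biases, the nonregular boundary points lie in finitely many affine subspaces of codimension two. Removing these leaves each ball connected, with two labels still present. Each ball thus contains a regular point, which proves density.

If $\Sigma_k$ is not null, the definable set of regular tuples is therefore not null either. By Sard's theorem, the projection $M_k\to(\mathbb R^d)^k$ is a submersion somewhere, and Lemma 6 applies. □

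### C.2 ADDING NEURONS

View the head $F$ as a classifier on $\mathbb R^r$, with regular points defined as above. Near a regular point $w$, its top score difference is $w'\mapsto\beta\cdot(w'-w)$ for a *normal* $\beta\ne0$. Call $F$ **spanning** if it has regular points $w_1,\dots,w_r$ whose normals $\beta_1,\dots,\beta_r$ form a basis.

Every architecture has a spanning head. With one hidden layer, take the points with one coordinate $0$ and the others $-1$. Otherwise, let $u$ be the sum of the second-layer activations. Pass $1+u$ through one neuron of each later hidden layer, and give the other neurons of those layers constant preactivation $1$. Output $f_1=u-1$ and $f_a=-1$ for $1<a<C$. The points with one coordinate $1$ and the others $-1$ then have independent normals.

**Lemma 10.** *Let $n=\lceil m^{1/d}\rceil$, $m_0\ge0$ and $m\ge m_0+4rn$. Suppose that a network $F\circ\Phi$ with first-layer width $m_0$ has a spanning head and $p_0\le n$ regular points with independent gradients. Then some network in $\mathcal H_m$ has rank $p_0+(m-m_0)(d+r)$ with tolerance $1/(6000r^2n)$.*

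*Proof.* Write $x=(t,\xi,y)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$, where $\xi$ is absent if $d=2$. Since $n\ge2$, Bertrand's postulate gives a prime $P$ with $n<P<2n$.

**Step 1: positioning the old network.** Translate the input so that the $p_0$ old points lie in the open cone
$$K=\{t<0,\ y<-|t|-\|\xi\|\}.$$
Perturb the first-layer biases so that no old $\ell_i$ vanishes at $0$. Then perturb $c$ so that, with $\Phi(0)$ taken as the origin of $\mathbb R^r$,
$$\beta_k\cdot w_k\ne0\quad(k\le r),\qquad w_k+w_{k+1}\ne0\quad(k<r). \tag{4}$$
By the implicit function theorem, the old points move slightly and keep their properties.

Replacing $\Phi(x)$ by $\Phi(\eta x)$, for $\eta>0$, also keeps the old points in $K$ with independent gradients. As $\eta\downarrow0$, this map tends to $0$ together with its derivative on bounded sets, and its preactivations do not vanish there.

**Step 2: the new neurons.** Let $I_0=(-\infty,\frac12)$ and $I_j=(j-\frac12,j+\frac12)$ for $j\ge1$. For a positive integer $Q$, give the index $j\in\{1,\dots,2Qr\}$ the *type* $k=\lceil j/(2Q)\rceil$. Define a continuous path $\Gamma_Q$ that is $0$ on $I_0$ and satisfies
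$$\Gamma_Q(t)=\big(1+2(-1)^{j-1}(t-j)\big)w_k\qquad(t\in I_j\text{ of type }k),$$
with the last formula continued to $+\infty$. The path equals $w_k$ at $t=j$ and vanishes at one endpoint of each $I_j$. Put
$$\Psi(x)=\Gamma_P(t)+\Gamma_1(y-6r).$$
This uses $2r(P+1)\le4rn$ *frame neurons*, with preactivations $t-j+\frac12$ and $y-6r-l+\frac12$. Their outgoing vectors are nonzero by (4).

The other new neurons are *grid neurons*, with preactivations $\ell_i=y-\alpha_i(t,\xi)$, where
$$\alpha_i=\frac{a_i+b_it/P}{n}+\gamma_i\cdot\xi .$$
Here $a_i,b_i\in\{0,\dots,n-1\}$, and $\gamma_i$ belongs to a maximal $1/n$-separated subset of the unit ball in $\mathbb R^{d-2}$. By volume, that subset has at least $n^{d-2}$ points. Since $n^d\ge m$, we can take the triples $(a_i,b_i,\gamma_i)$ distinct.

Fix $A\ne0$. The new network is $F\circ\Phi_\eta$, where
$$\Phi_\eta(x)=\Phi(\eta x)+\Psi(x)+\eta A\sum_{i\text{ grid}}(\ell_i(x))_+ .$$
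All new preactivations are negative on $K$.

**Step 3: test points.** For $k=1,\dots,r$, let $\nu_k$ have independent coordinates: $t$ is uniform on $2P(k-1)+\{1,\dots,P-1\}$, $\xi$ is standard Gaussian, and $y$ is uniform on $(-6r,6r)$. At all these points, $\Psi=w_k$.

Next consider the cells $\{t\in I_j,\ y-6r\in I_l\}$, for $0\le j\le2Pr$ and $0\le l\le2r$. On cell $(j,l)$, write $\Psi=S_j(t)+T_l(y)$, where $S_j$ and $T_l$ are the affine formulas of the two paths. Let $y_l$ be the endpoint of the cell's $y$-range at which $T_l=0$.

If $j\ge1$ has type $k$, then $\Psi(j,0,y_l)=w_k$. By (4), the equation
$$\beta_k\cdot(S_j(t)+T_l(y)-w_k)=0 \tag{5}$$
can be solved for $t$. So the cell contains a small relatively open *patch* of this hyperplane, near $(j,0,y_l)$, that $\Psi$ maps to regular points of $F$ with normal $\beta_k$. Symmetrically, if $l\ge1$ has type $k$, every cell $(j,l)$ contains a patch with normal $\beta_k$.

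There are at most $12Pr^2<24nr^2$ patches. Let $\nu_0$ be the equal mixture of their uniform distributions. We can choose every patch to contain a point with $\xi=0$ and $y>6r$, at which all $\alpha_i<2r+2<y$. Thus no patch lies in the zero set of a grid neuron. Under
$$\nu=\frac12\nu_0+\frac1{2r}\sum_{k=1}^r\nu_k,$$
all new preactivations are therefore nonzero almost surely.

Let $\beta(x)$ be the normal of $F$ at $\Psi(x)$. For a family $U=(U_i)$ of affine maps $\mathbb R^d\to\mathbb R^r$, indexed by the new neurons, define
$$v_U(x)=\beta(x)\cdot\sum_i\mathbb I[\ell_i(x)>0]\,U_i(x).$$
Steps 4 and 5 prove that
$$\nu(v_U\ne0)\ge\frac1{2880r^2n}\qquad\text{whenever }U\ne0. \tag{6}$$

**Step 4: some grid neuron has $U_i\ne0$.** Choose $k$ such that $E=\{i\text{ grid}:\beta_k\cdot U_i\not\equiv0\}$ is nonempty, and draw $(t,\xi)$ as in $\nu_k$. For distinct grid neurons $i,i'$ and $0<s<1/n$,
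$$\mathbb P(|\alpha_i-\alpha_{i'}|\le s)\le3ns. \tag{7}$$
There are three cases.

- If $\gamma_i\ne\gamma_{i'}$, then given $t$ the difference is Gaussian with standard deviation at least $1/n$.
- If $\gamma_i=\gamma_{i'}$ and $b_i\ne b_{i'}$, then $nP(\alpha_i-\alpha_{i'})=(a_i-a_{i'})P+(b_i-b_{i'})t$. These integers are distinct for distinct $t$, and they are nonzero because $P$ is prime. The probability is at most $2nPs/(P-1)\le3ns$.
- Otherwise, $|\alpha_i-\alpha_{i'}|\ge1/n$.

Take $s=1/(15n|E|)$. Call $i\in E$ *good* for $(t,\xi)$ if

1. $|\alpha_i|\le6r-1$;
2. $|\alpha_i-\alpha_{i'}|>s$ for every other $i'\in E$;
3. $\beta_k\cdot U_i(t,\xi,\cdot)$ is not identically zero.

The first condition holds when $|\gamma_i\cdot\xi|\le2$, so it fails with probability at most $1/20$. By (7), the second fails with probability at most $1/5$. The third fails only on a proper affine subspace of $(t,\xi)$-space, which has probability at most $1/(P-1)\le1/2$. Each $i\in E$ is thus good with probability at least $1/4$.

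If $i$ is good, then $v_U$ is affine in $y$ on each of $(\alpha_i-s/2,\alpha_i)$ and $(\alpha_i,\alpha_i+s/2)$, and the two affine functions differ. So $v_U\ne0$ almost everywhere on one of these intervals. The intervals lie in $(-6r,6r)$ and are disjoint for different good indices. Hence
$$\nu_k(v_U\ne0)\ge\frac{|E|}4\cdot\frac{s/2}{12r}=\frac1{1440rn},$$
which gives (6).

**Step 5: all grid neurons have $U_i=0$.** On each patch, $v_U$ is affine. If it does not vanish identically on some patch, then $\nu(v_U\ne0)\ge1/(48nr^2)$. Suppose instead that it vanishes on every patch. We show that $U=0$.

On cell $(j,l)$, the active $U_i$ sum to $X_j+Y_l$. Here $X_j$ is the sum over the first $j$ frame neurons in $t$, and $Y_l$ is the sum over the first $l$ frame neurons in $y$. In particular, $X_0=Y_0=0$.

Fix $k$, let a bar denote the inner product with $\beta_k$, and put $\bar w=\beta_k\cdot w_k\ne0$. For $j$ of type $k$, vanishing on the hyperplane (5) means that
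$$\bar X_j+\bar Y_l=\lambda_{jl}(\bar S_j+\bar T_l-\bar w)$$
on all of $\mathbb R^d$, for some constant $\lambda_{jl}$. Subtracting the case $l=0$ gives
$$\bar Y_l=\lambda_{jl}\bar T_l+(\lambda_{jl}-\lambda_{j0})(\bar S_j-\bar w).$$
On the hyperplane $y=y_l$, the right side is $\pm2\bar w(\lambda_{jl}-\lambda_{j0})(t-j)$. The left side does not depend on $j$, and at least two indices $j$ have type $k$. Hence $\lambda_{jl}=\lambda_{j0}$, and
$$\bar Y_l=\lambda_{j0}\bar T_l\quad\text{for every }l.$$

Now take $l$ of type $k$. On the patch in cell $(0,l)$, we have $\bar Y_l=0$ and $\bar T_l=\bar w$. Thus $\lambda_{j0}=0$, and every $\bar Y_l$ vanishes. Since the $\beta_k$ form a basis, every $Y_l$ vanishes.

Exchanging the roles of $t$ and $y$ shows that every $X_j$ vanishes. Taking successive differences gives $U=0$, which completes the proof of (6).

**Step 6: the rank.** A variation $(\dot A_i,\dot\ell_i)$ of a new neuron produces the affine map $U_i=\dot A_i\ell_i+A_i\dot\ell_i$. Since $A_i$ and $\ell_i$ are nonzero, the kernel of this assignment is spanned by $(A_i,-\ell_i)$. The resulting families $U$ therefore form a space $V$ of dimension $(m-m_0)(d+r)$. This space does not depend on $\eta>0$.

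Apply Lemma 8 to $V$, using (6) and $\epsilon=1/(3000r^2n)$. We obtain a measure $\pi$ on finitely many test points, at which no new preactivation vanishes. At each of them, the top score difference of $F\circ\Psi$ is zero and has nonzero derivative in $t$ or $y$.

For small $\eta$, each test point $z$ thus has a nearby regular point $z^\eta$ of $F\circ\Phi_\eta$, with the same normal and the same states of the new neurons, and $z^\eta\to z$. On variations of the new neurons, $G(z^\eta)$ acts as
$$U\mapsto\beta(z)\cdot\sum_i\mathbb I[\ell_i(z)>0]\,U_i(z^\eta).$$
The finitely many rank conditions of Lemma 8 are open, so they persist for small $\eta$. If $p_0=0$, this proves the lemma.

Otherwise, halve the masses of the new points and give each old point mass $1/(2p_0)\ge1/(2n)$. A set of mass greater than $1-1/(6000r^2n)$ contains all the old points, together with new points of rank $\dim V$ in the new parameters. The gradients of the old points are independent and vanish in the new parameters. The total rank is therefore at least $p_0+\dim V$. □

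### C.3 COMPLETING THE PROOF

It suffices to obtain from Lemma 10 a rank of at least $p(\mathcal H_m)$. Lemma 7 and $n\le2m^{1/d}$ then give the bound $m^{-1/d}/(48000r^2)$.

**One hidden layer and two classes.** Here $r=1$. By homogeneity, we may take $A_i=\pm1$ and scale $(c,\ell_1,\dots,\ell_m)$ to be a unit vector or zero. By (2), $p(\mathcal H_m)\le m(d+1)$. For $m\ge20$, we have $4n\le4\lceil\sqrt m\rceil\le m$. So Lemma 10 applies with $m_0=p_0=0$ and gives rank $m(d+1)$.

**General architecture.** Let $q$ be the number of parameters in $c$ and the head, and define the integer
$$\Delta(m)=p(\mathcal H_m)-m(d+r).$$
Normalizing each $\ell_i$ and applying (2) gives $\Delta(m)\le q$. Lemmas 9 and 10, with $m_0=p_0=0$, give $\Delta(m)\ge0$ for large $m$. A bounded integer sequence attains its limit superior infinitely often and eventually never exceeds it. So there is $m_0>q$ with
$$\Delta(m_0)\ge0\quad\text{and}\quad\Delta(m)\le\Delta(m_0)\ \text{ for all }m\ge m_0 .$$
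By Lemma 9, some network of width $m_0$ has $p_0=p(\mathcal H_{m_0})\ge m_0(d+r)$ regular points with independent gradients.

Its head is spanning. Otherwise, some $u\ne0$ would be orthogonal to all normals of the head. The map $\Phi$ sends regular points of the network to regular points of the head. So, for each first-layer neuron, every gradient would annihilate both variations $(u,0)$ and $(A_i,-\ell_i)$. These are independent, since regularity forces $\ell_i\ne0$. There are $m_0(d+r+1)+q$ parameters, so
$$p_0\le m_0(d+r-1)+q<m_0(d+r),$$
a contradiction.

For all large $m$, we have $n\ge p_0$ and $m\ge m_0+4rn$. Lemma 10 then gives rank
$$p_0+(m-m_0)(d+r)=m(d+r)+\Delta(m_0)\ge p(\mathcal H_m).\qquad\square$$

## D PROOF OF THEOREM 4

We use the following case of Ax's theorem, obtained by applying it to the functions $2z_j$ and their exponentials.

**Theorem 11** (Ax, 1971, Theorem 3). *Let $z_1,\dots,z_N$ be real analytic functions on a connected open subset of $\mathbb R^k$, whose Jacobian has rank $k$ somewhere. If no nontrivial rational linear combination of them is constant, then the field generated by the $z_j$ and the $\tanh z_j$ has transcendence degree at least $N+k$ over $\mathbb R$.*

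Write the network as
$$u^0=x,\qquad z^l=W^lu^{l-1}+b^l,\qquad u^l=\tanh z^l\quad(1\le l\le D),\qquad f=a\cdot u^D+c,$$
and let $q$ be its number of parameters. Scaling $(a,c)$ and applying (2) gives $p(\mathcal H)\le q-1$.

Choose the entries of all the $W^l$ to be algebraically independent over $\mathbb Q$. Set $b^l=0$ and $a=(1,\dots,1)$; the bias $c$ is chosen in Step 2. Let $z$ be the list of the coordinates of $x,z^1,\dots,z^D$, let $N$ be its length, and put $s=\tanh z$.

**Step 1: the $N+d$ functions $(x,s)$ are algebraically independent on $\mathbb R^d$.** Suppose inductively that the coordinates of $u^0,\dots,u^{l-1}$ are algebraically independent. A rational combination $\kappa_0\cdot x+\sum_{k\le l}\kappa_k\cdot z^k$ can then be constant only if
$$\kappa_0+(W^1)^{\mathsf T}\kappa_1=0,\qquad(W^k)^{\mathsf T}\kappa_k=0\quad(2\le k\le l).$$
By the choice of weights, all $\kappa_k$ vanish. Apply Theorem 11 to the list truncated after layer $l$. The resulting field is generated by $x$ and the hyperbolic tangents of that list, so these generators are algebraically independent. This completes the induction. It also shows that every nontrivial rational combination $\psi$ of $z$ is nonconstant.

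**Step 2: choosing a piece of boundary.** We claim that $d\psi\wedge df\not\equiv0$ for each such $\psi$. We have $df=\sum_j(1-(u^D_j)^2)\,dz^D_j$, and the coefficients of $d\psi$ and $dz^D_j$ are polynomials in $u^1,\dots,u^{D-1}$. If $d\psi\wedge df\equiv0$, Step 1 therefore gives $d\psi\wedge dz_j^D\equiv0$ for all $j$.

However, $dz_1^D\wedge dz_2^D\not\equiv0$. Setting all the variables $u^l$ to zero in its polynomial coefficients gives the wedge of the first two rows of $W^D\cdots W^1$, and these rows are independent by the choice of weights. So $d\psi$ would vanish on an open set, contrary to Step 1.

There are countably many $\psi$, and the zero set of a nonzero analytic function is null. Choose $x^*$ at which all the forms $d\psi\wedge df$ are nonzero, and choose $c$ so that $f(x^*)=0$. Let $Z$ be a small connected analytic patch of $\{f=0\}$ about $x^*$, consisting of regular points. No $\psi$ is constant on $Z$.

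By Theorem 11, the restrictions of $(x,s)$ to $Z$ have transcendence degree at least $N+d-1$. Their ideal of polynomial relations is thus a prime ideal of height at most one. It contains the irreducible polynomial $f=\sum_ju^D_j+c$, so it is generated by $f$.

**Step 3: variations that vanish on $Z$.** Let $V$ be the space of parameter variations with $\dot a_1=0$, which has dimension $q-1$. The corresponding variation of $f$ is
$$v=\dot c+\dot a\cdot u^D+\sum_j\big(1-(u_j^D)^2\big)\dot z_j^D,$$
where $\dot z^0=0$ and
$$\dot z^l=\dot W^lu^{l-1}+\dot b^l+W^l\operatorname{diag}\big(1-(u^{l-1})^2\big)\dot z^{l-1}. \tag{8}$$
Each $\dot z^l$ is a polynomial in $u^0,\dots,u^{l-1}$.

Suppose that $v=0$ on $Z$. By Step 2 and comparison of degrees in $u^D$,
$$v=f\cdot\Big(e_0+\sum_je_ju_j^D\Big),$$
where the $e_j$ are polynomials in the other variables. Since $v$ has no term $u_i^Du_j^D$ with $i\ne j$, we get $e_i+e_j=0$ for all distinct $i,j\ge1$. The width is at least three, so $e_j=0$ for all $j\ge1$. The coefficient of $u_1^D$ then gives $e_0=\dot a_1=0$. Thus $v$ is the zero polynomial, and $\dot a$, $\dot c$ and $\dot z^D$ vanish.

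If $\dot z^l=0$ and $l\ge2$, the coefficient of $(u_k^{l-1})^2$ in the first coordinate of (8) gives $W^l_{1k}\dot z_k^{l-1}=0$. Hence $\dot z^{l-1}=0$. So all $\dot z^l$ vanish, and (8) gives $\dot W^l=0$ and $\dot b^l=0$ for every $l$.

Every nonzero element of $V$ therefore gives an analytic function on $Z$ that is nonzero almost everywhere. Apply Lemma 8 to a probability measure with a density on $Z$, with $\epsilon'=1$ and $\epsilon=4/5$. The network has rank $q-1\ge p(\mathcal H)$ with tolerance $4/5$, and Lemma 7 gives $L(\hat h,x)\ge1/5$ on $B$. □
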